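# Unbroken symmetry and partial order of the scalar field on the fuzzy sphere

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quartic scalar field on the fuzzy sphere is studied in the large-$N$ scaling limit where the kinetic, mass and interaction terms are all of order $N^2$, with no approximation to the effective action. When the kinetic term is the Laplacian, or a power of it with exponent in $(0,1]$, we prove that the symmetry $M\to-M$ is unbroken for every mass parameter and every positive coupling. All odd trace observables vanish and every limiting eigenvalue distribution is even. The same holds on fuzzy $CP^n$. The conjectured transition to an asymmetric or partially ordered phase is therefore absent in this limit. For the Laplacian on the sphere we also prove that no set of $o(N^2)$ modes condenses. In the opposite direction, we construct an increasing polynomial of the Laplacian for which the partially ordered phase does exist at weak coupling. The main tools are a reflection positivity in the space of matrix indices and a Gaussian domination inequality for determinants.

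## 1 Introduction and conclusions

A real scalar field on the fuzzy sphere [1] is a hermitian $N\times N$ matrix $M$. Its potential depends only on the eigenvalues, while its kinetic term also involves the eigenvectors. Noncommutative scalar theories are expected to have disordered, uniformly ordered and striped phases [2], and simulations on the fuzzy sphere show three corresponding regimes [3].

Analytical work has centered on the effective action for the eigenvalues, obtained by integrating out the eigenvectors [4]. Polychronakos [5] determined its second-moment part to all orders and used it to locate the splitting of the eigenvalue distribution. He assumed for this that the distribution is even. He also expected a second transition, to an asymmetric distribution, and described two ways in which it might occur. Either all the eigenvalues collect in one well of the potential, or the two wells are filled unequally. He considered the second, *partially ordered*, pattern the likelier one, and left the question open because the full effective action was unknown.

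Later studies of the second-moment approximation found an asymmetric phase and a triple point [6, 7]. Higher moments and modified kinetic terms have been treated by similar approximations [7, 8]. Evenness cannot be taken for granted: in related ensembles of random fuzzy geometries it was first assumed and then found to fail [9]. The closest rigorous work is that of Guionnet and Maurel-Segala [10], who obtain norm bounds and low-temperature filling fractions for other multi-matrix models.

In this paper we settle the question in the scaling limit of [5], where the rescaled mass parameter $r$ and coupling $g>0$ are fixed as $N\to\infty$. The answer depends on the kinetic term.

* For the Laplacian, and for the kinetic terms $\ell^\alpha$ of [5] with $0<\alpha\le2$, there is no asymmetric phase of any kind, for any $r$ and $g$. Every observable given by a trace of odd degree in $M$ vanishes. This holds on fuzzy spaces of every dimension (Theorem 1). The evenness assumption of [5] is thus exact, and the asymmetric phase of the second-moment approximation is an artifact.
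* For the Laplacian on the sphere, no family of $o(N^2)$ modes carries a finite share of the field (Theorem 2). There is then no striped condensate at any wavelength, in line with the two-dimensional expectation of Gubser and Sondhi [2].
* For a general class of kinetic terms on the sphere, bounded below by a multiple of the Laplacian, the field at fixed $r<0$ and small $g$ is governed by an explicit variational problem (Theorem 3). For a suitable increasing polynomial of the Laplacian, its solution fills both wells, unequally (Theorem 4).

We do not prove that the eigenvalue distribution has a unique limit, and we do not locate its splitting. Couplings that tend to zero with $N$ are also outside our results.

The methods have several sources. The kinetic term is approximately diagonal on bilocal string modes [11], and we use a rigorous form of this fact. Reflection positivity and Gaussian domination come from the theory of spin systems [12]. What is new here is a reflection acting on matrix indices, and a domination inequality that controls nonlinear trace observables. Theorem 2 uses Mermin's classical form of the Bogoliubov inequality [13].

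Section 2 defines the model and reduces it to commuting coordinates. Section 3 proves the absence of symmetry breaking and of condensation. Section 4 treats other kinetic terms and compares the results with earlier calculations.

## 2 The model in the scaling limit

### 2.1 The action

We write $\tau=N^{-1}\mathrm{Tr}$, $\langle A,B\rangle=\tau(A^*B)$ and $\|A\|_p=\tau(|A|^p)^{1/p}$. The operator norm is $\|A\|$. Constants $c,C$ are positive and independent of $N$.

A *fuzzy space* is a sequence, with $N\to\infty$, of hermitian $N\times N$ matrices $X_1,\dots,X_d$ such that
$$\sum_a X_a^2=1,\qquad \|[X_a,X_b]\|_2\to0 .\tag{2.1}$$
The sphere has $X_a=2L_a/\sqrt{N^2-1}$, with $L_a$ the spin matrices. The normalized generators of fuzzy $CP^n$ also satisfy (2.1). Put
$$T(M)=\sum_aX_aMX_a,\qquad \Delta=\tfrac12(1-T)=\tfrac14\sum_a[X_a,[X_a,\cdot\,]] .$$
The map $T$ is self-adjoint, positive and unital, so $\|T(M)\|\le\|M\|$. On the sphere, the Laplacian $\Delta$ has eigenvalues $\ell(\ell+1)/(N^2-1)$.

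We consider kinetic terms
$$K=k(T),\qquad k(u)=\sum_{j\ge0}\kappa_ju^j,\qquad \kappa_j\in\mathbb R,\quad\sum_j|\kappa_j|<\infty, \tag{2.2}$$
and the probability measure $\mathbb P\propto e^{-S}dM$ on hermitian matrices, where
$$S=N^2\Big[\tfrac12\langle M,KM\rangle+\tfrac r2\,\tau(M^2)+\tfrac g4\,\tau(M^4)\Big],\qquad r\in\mathbb R,\quad g>0 .\tag{2.3}$$
For $K=\Delta$ on the sphere these are the rescaled variables of section 3.1 of [5], up to the immaterial replacement of $N^2$ by $N^2-1$ in $\Delta$.

A *word* is a monomial in $M$ and other matrices. Its *degree* always means its degree in $M$.

### 2.2 A bound on the eigenvalues

**Lemma 1.** *There is $R_0\ge3$, depending only on $r$, $g$ and $\sum|\kappa_j|$, such that $\mathbb P(\|M\|>R_0)\le e^{-N}$.*

*Proof.* We move one eigenvalue, as in [14]. In terms of eigenvalues and eigenvectors the density is proportional to $e^{-S}\prod_{i<j}(\lambda_i-\lambda_j)^2$. Suppose $|\lambda_1|=\|M\|\ge1$, with unit eigenvector $v$. Let $M'$ be obtained by replacing $\lambda_1$ with $y\in[-1,1]$. The kinetic term changes by
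$$\tfrac N2\,(y-\lambda_1)\,v^*K(M+M')v,$$
which is at most $CN\lambda_1^2$ in modulus. Jensen's inequality gives
$$\int_{-1}^1\prod_{j>1}(y-\lambda_j)^2dy\ \ge\ c^N\prod_{j>1}(1+|\lambda_j|)^2\ \ge\ c^N(1+|\lambda_1|)^{-2N}\prod_{j>1}(\lambda_1-\lambda_j)^2 .$$
Hence $\mathbb P(\|M\|>R)\le N\int_{|x|>R}e^{-N(gx^4/4-Cx^2)}dx$ for $R\ge1$. ∎

For $R\ge R_0$ let $\mathbb P_R$ be $\mathbb P$ conditioned on $\|M\|\le R$. We call an observable $O$ *negligible* if, for all $R\ge R_0$ and $\epsilon>0$, there is $c>0$ such that
$$\mathbb P_R(|O|>\epsilon)\le e^{-cN^2}\qquad\text{for large }N .$$
A nonzero value of a negligible observable thus has a cost at the leading order of the free energy.

### 2.3 Commuting coordinates

**Lemma 2.** *(a) Given $R\ge R_0$ and $\eta>0$, there is $\delta>0$ with the following property. If $\sum X_a^2=\sum X_a'^2=1$ and $\|X_a-X_a'\|_2\le\delta$ for all $a$, then the corresponding measures satisfy $\mathbb P_R\le e^{\eta N^2}\mathbb P'_R$.*

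*(b) Every fuzzy space admits commuting hermitian $X_a'$ with $\sum X_a'^2=1$ and $\|X_a-X_a'\|_2\to0$.*

*Proof.* (a) On $\|M\|\le R$, the normalized trace of a fixed word changes by $O(\delta)$ when $X$ is replaced by $X'$. Each $\langle M,T^jM\rangle$ is a finite sum of such traces and is bounded by $R^2$. By (2.2), $|S-S'|\le\eta N^2/2$ when $\delta$ is small.

(b) This is known [15], and we include the short argument. Let $Y,Z$ be hermitian contractions with $\|[Y,Z]\|_2\le\epsilon^2$. Cut the real line into intervals of length $\epsilon$, with a uniformly random offset. Eigenvalues $y_i,y_j$ of $Y$ fall in different intervals with probability at most $|y_i-y_j|/\epsilon$. The part of $Z$ connecting different intervals therefore has expected squared norm at most
$$(N\epsilon)^{-1}\sum_{i,j}|y_i-y_j||Z_{ij}|^2\le\epsilon .$$
Take $Y=X_1$ and a good offset. Round $X_1$ to a constant on each interval and delete the connecting parts of the other coordinates. Repeat with $X_2,\dots,X_d$; each step preserves the commutation already achieved. Finally project the joint eigenvalues radially onto the unit sphere, which costs $o(1)$ by (2.1). ∎

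Passing from $X$ to $X'$ therefore does not change which traces of words are negligible. Choose a basis where the $X_a'$ are diagonal, with joint eigenvalues $x_1,\dots,x_N\in S^{d-1}$. The kinetic term becomes
$$(KM)_{ij}=k(x_i\cdot x_j)\,M_{ij}.\tag{2.4}$$
We call this the *diagonal model*. For the fuzzy sphere the points $x_i$ become uniformly distributed, because traces of polynomials in $X$ are rotation invariant. Integrals over the sphere will be normalized to total mass one.

## 3 Symmetry of the eigenvalue distribution

In this section we assume
$$\kappa_1<0,\qquad \kappa_j\le0\quad(j\ge2).\tag{3.1}$$
By the binomial series, this holds for $K=\Delta^{\alpha/2}$ with $0<\alpha\le2$.

**Theorem 1.** *Consider any fuzzy space, a kinetic term satisfying (2.2) and (3.1), and any fixed $r\in\mathbb R$, $g>0$. For every word $w$ in $M,X_1,\dots,X_d$ of odd degree, $\tau(w)$ is negligible. In particular, almost surely every limit point of the eigenvalue distribution of $M$ is even.*

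The last assertion follows from the first, Lemma 1 and the Borel–Cantelli lemma. We first prove the corresponding statement for two diagonal blocks of $M$, and then recover the whole matrix from them.

### 3.1 Reflection in the space of indices

Consider a diagonal model with $N=2n$ and $x_{i+n}=x_i$, so that $X_a=\xi_a\oplus\xi_a$. We call such a model *paired*. Write
$$M=\begin{pmatrix}A&B\\B^*&D\end{pmatrix},\qquad \Gamma=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad \bar M=\tfrac12(M+\Gamma M\Gamma)=A\oplus D .$$
The interaction is
$$\mathrm{Tr}M^4=\mathrm{Tr}\big[A^4+D^4+4A^2BB^*+4D^2B^*B+2(BB^*)^2+4ABDB^*\big].$$
The block $B$ contributes $N\sum_{i,j\le n}k(x_i\cdot x_j)|B_{ij}|^2$ to the kinetic term.

By (3.1) and the Schur product theorem, the $n\times n$ matrix $\kappa_0-k(x_i\cdot x_j)-|\kappa_1|\,x_i\cdot x_j$ is positive semidefinite. There are consequently finitely many real diagonal matrices $C_\nu$, $\nu\ge1$, with $C_a=|\kappa_1|^{1/2}\xi_a$ for $1\le a\le d$, such that
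$$\sum_{i,j}k(x_i\cdot x_j)|B_{ij}|^2=\kappa_0\mathrm{Tr}BB^*-\sum_{\nu\ge1}\mathrm{Tr}(C_\nu BC_\nu B^*).$$

Now use the singular value decomposition $B=U\Sigma V^*$. Lebesgue measure on $B$ is the image of a measure on $\Sigma$ times independent Haar measures on $U$ and $V$. For hermitian $C,C'$,
$$\mathrm{Tr}(CBC'B^*)=\mathrm{Tr}\big[(\Sigma^{1/2}U^*CU\Sigma^{1/2})(\Sigma^{1/2}V^*C'V\Sigma^{1/2})\big].\tag{3.2}$$
The right side is a Euclidean scalar product of hermitian matrices. Set $\omega=(A,U)$ and $\omega'=(-D,V)$. With $C_0=\sqrt g\,A$, define
$$\phi(\omega)=\big(\sqrt N\,\Sigma^{1/2}U^*C_\nu U\Sigma^{1/2}\big)_{\nu\ge0},\qquad \phi\cdot\phi'=\sum_\nu\mathrm{Tr}\,\phi_\nu\phi'_\nu .$$

Let $\hat{\mathbb P}$ be $\mathbb P$ conditioned on $\|A\|,\|D\|\le R$. Lemma 1 gives $\mathbb P_R\le2\hat{\mathbb P}$. By (3.2), the law of $(\omega,\omega')$ under $\hat{\mathbb P}$, given $\Sigma$, is proportional to
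$$e^{\phi(\omega)\cdot\phi(\omega')}\rho(d\omega)\,\rho(d\omega').\tag{3.3}$$
Here
$$\rho(d\omega)=1_{\|A\|\le R}\,\exp\big[-S_0(A)-gN\,\mathrm{Tr}A^2U\Sigma^2U^*\big]\,dA\,dU,$$
and $S_0(A)=S_0(-A)$ collects the terms of $S$ that involve only $A$.

The model is thus reflection positive under $A\leftrightarrow-D$, with the singular values of $B$ serving as the reflection plane. The minus sign comes from the term $\mathrm{Tr}ABDB^*$, and it is the reason that odd observables vanish.

### 3.2 Gaussian domination for determinants

The following inequality is the Cauchy–Schwarz inequality in the Bargmann representation [16]. For an exponential function $F$, the same argument gives the usual Gaussian domination [12].

**Lemma 3.** *Let $(\omega,\omega')$ have a law of the form (3.3), with $\rho$ finite and $\phi$ a bounded map into a Euclidean space. Let $\zeta$ be a standard complex Gaussian vector in the complexified space. Suppose that $F$ is a real polynomial, bounded below by a positive constant on the range of $\phi$, and that on this range*
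$$E_\zeta|F(\phi+\zeta)|^2\le\gamma^2F(\phi)^2$$
*for some $\gamma>0$. Then $\mathbb E\big[F(\phi(\omega'))/F(\phi(\omega))\big]\le\gamma$.*

*Proof.* For every polynomial $G$,
$$E_\zeta\big[e^{\phi\cdot\zeta+\phi'\cdot\bar\zeta}\,G(\zeta,\bar\zeta)\big]=e^{\phi\cdot\phi'}E_\zeta\, G(\zeta+\phi',\bar\zeta+\phi).\tag{3.4}$$
Let $Z$ be the total mass of (3.3), and put
$$\Psi(\zeta)=\int e^{\phi\cdot\zeta}d\rho,\qquad \Phi(\zeta)=F(\zeta)\int \frac{e^{\phi\cdot\zeta}}{F(\phi)}\,d\rho .$$
Since $E_\zeta F(\zeta+\phi')=F(\phi')$, formula (3.4) gives
$$E_\zeta|\Psi|^2=Z,\qquad E_\zeta\,\Phi\bar\Psi=Z\,\mathbb E\frac{F(\phi')}{F(\phi)},\qquad E_\zeta|\Phi|^2=Z\,\mathbb E\frac{E_\zeta F(\zeta+\phi')F(\bar\zeta+\phi)}{F(\phi)F(\phi')}\le\gamma^2Z .$$
The last bound uses the hypothesis and the Cauchy–Schwarz inequality. A second application of that inequality, to $\Phi$ and $\Psi$, finishes the proof. ∎

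We apply the lemma to a power of a determinant, with exponent of order $N$. Two standard facts are needed [17].

* A $C$-Lipschitz function $L$ of a standard Gaussian vector satisfies $Ee^{p(L-EL)}\le e^{C^2p^2/2}$.
* An $n\times n$ matrix of independent standard complex Gaussians has norm above $3\sqrt n$ with probability at most $Ce^{-cn}$.

**Lemma 4.** *Assume (3.1). For a word $w$ of odd degree, $R\ge R_0$ and $\epsilon>0$, there are $c>0$ and $N_0$ such that every paired model with $N\ge N_0$ satisfies*
$$\mathbb P_R\big(|\tau (w(\bar M,X))|>\epsilon\big)\le e^{-cN^2}.$$
*The constants do not depend on the points $x_i$.*

*Proof.* **Small singular values.** Let $m$ be the number of singular values of $B$ below $\delta$. We claim that for each $\beta>0$ there is $\delta>0$ with
$$\mathbb P_R(m>\beta N)\le e^{-N^2}\qquad\text{for large }N.\tag{3.5}$$
Since $|S|\le CN^2$ on $\|M\|\le R$, the measure $\mathbb P_R$ is at most $e^{CN^2}$ times the Gaussian law with weight $e^{-N\mathrm{Tr}M^2/2}$. Under that law, the squared singular values $y_i$ of $B$ have density proportional to $\prod_{i<j}(y_i-y_j)^2e^{-N\sum y_i}$. The normalizing integral is $N^{-n^2}\prod_{j<n}j!(j+1)!=e^{O(N^2)}$. If all $y_i\le R^2$ and $m$ of them lie below $\delta^2$, the density is at most $e^{CN^2}\delta^{2m(m-1)}$. This proves (3.5).

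**Linear coordinates.** Condition on $\Sigma$. Put $\Sigma_\delta=\max(\Sigma,\delta)$, $g_0=g$ and $g_a=|\kappa_1|$ for $1\le a\le d$. Define linear functions of $\phi$ by
$$Y_\nu=(Ng_\nu)^{-1/2}\,\Sigma_\delta^{-1/2}\phi_\nu\Sigma_\delta^{-1/2},\qquad0\le\nu\le d .$$
At $\phi(\omega)$ they equal $\chi U^*AU\chi$ and $\chi U^*\xi_aU\chi$, where $\chi=(\Sigma/\Sigma_\delta)^{1/2}$. The matrix $\chi$ is a contraction and $1-\chi$ has rank $m$. Write $Y'$ for the values at $\phi(\omega')$. Since $\omega'$ contains $-D$ and $w$ is odd,
$$\mathrm{Tr}\,w(Y)-\mathrm{Tr}\,w(Y')=N\tau (w(\bar M,X))+O(m),\tag{3.6}$$
with a constant depending only on $w$ and $R$.

**The determinant.** Write $w(Y)=Y_{\nu_1}\cdots Y_{\nu_l}$ and let $z\in\mathbb C$ be small. Form the cyclic block matrix with blocks $z^{1/l}Y_{\nu_s}$ in positions $(s,s+1)$, modulo $l$. Form the analogous matrix for the reversed word and $\bar z$, and let $\mathcal Z(\phi)$ be the direct sum of the two. It extends complex-linearly in $\phi$. For an integer $p\ge1$ put
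$$F(\phi)=\det(1-\mathcal Z(\phi))^p .$$
For hermitian $Y$ this equals $|\det(1-z\,w(Y))|^{2p}$, so $F$ is a real polynomial.

Fix $\phi$ in the range of the map $\phi(\omega)$. The components $\zeta_\nu$ of $\zeta$ are matrices of independent standard complex Gaussians. Let $s_i$ be the singular values of $1-\mathcal Z(\phi+\zeta)$, and set
$$L(\zeta)=\sum_i\log\max(s_i,\tfrac12).$$
Then $|F(\phi+\zeta)|\le e^{pL(\zeta)}$. There are $lN$ singular values, and as a vector they are 1-Lipschitz in the unnormalized Hilbert–Schmidt norm. The map $\zeta\mapsto\mathcal Z(\zeta)$ has norm at most $CN^{-1/2}$ in that norm. Hence $L$ is $C$-Lipschitz, where $C$ depends on $\delta$ but not on $N$, $\Sigma$ or the points.

Let $\mathcal A$ be the event that $\|\zeta_\nu\|\le3\sqrt n$ for $0\le\nu\le d$. If $|z|$ is small enough, depending on $\delta$, then $\|\mathcal Z(\phi+\zeta)\|\le\frac12$ on $\mathcal A$. There $L=\mathrm{Re}\,\mathrm{Tr}\log(1-\mathcal Z)$, and in particular $F(\phi)=e^{pL(0)}$.

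The set $\mathcal A$ is stable under multiplication by complex numbers of modulus at most one. The mean value property therefore gives $E[(L-L(0))1_{\mathcal A}]=0$. The complement of $\mathcal A$ contributes $O(Ne^{-cN})$ to $E(L-L(0))$. Gaussian concentration now yields
$$E_\zeta|F(\phi+\zeta)|^2\le e^{2C_1p^2}F(\phi)^2$$
for some constant $C_1$.

**Conclusion.** On the range of $\phi$,
$$\log F=-2p\,\mathrm{Re}\big(z\,\mathrm{Tr}\,w(Y)\big)+O(p|z|^2N).$$
Apply Lemma 3, use (3.6) and average over $\Sigma$. The result is
$$\hat{\mathbb E}\exp\Big\{2pN\,\mathrm{Re}\big[z\,\tau (w(\bar M,X))\big]-C_2\,p|z|\,(m+|z|N)\Big\}\le e^{C_1p^2},\tag{3.7}$$
where $C_2$ depends only on $w$ and $R$.

Choose $\beta=\epsilon/(4C_2)$, then $\delta$ as in (3.5), and then a sufficiently small modulus $0<|z|\le\beta$. Suppose $|\tau (w(\bar M,X))|>\epsilon$ and $m\le\beta N$. For one of the four choices $z/|z|\in\{\pm1,\pm i\}$, the exponent in (3.7) is at least $pN|z|\epsilon/2$. Markov's inequality with $p=\lfloor N|z|\epsilon/(4C_1)\rfloor$ proves the lemma. ∎

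### 3.3 From the blocks to the full matrix

The next lemma is a case of the rule that free compression rescales free cumulants [18]. We prove directly the form we need.

Let $\Pi_1,\dots,\Pi_L$ be a fixed number of mutually orthogonal projections with sum $1$, of even ranks $N_b\ge cN$. Let $\Gamma$ be uniformly distributed among the hermitian involutions that commute with every $\Pi_b$ and satisfy $\mathrm{Tr}\,\Gamma\Pi_b=0$. As before, $\bar M=\frac12(M+\Gamma M\Gamma)$.

**Lemma 5.** *Let $q$ be odd. Consider a nonrandom sequence $M$ with $\|M\|\le R$, such that $\tau(W)\to0$ for every word $W$ in $M$ and the $\Pi_b$ of odd degree less than $q$. If the $X_a$ are bounded linear combinations of the $\Pi_b$ and $w$ has degree $q$, then*
$$\tau (w(\bar M,X))-2^{1-q}\tau (w(M,X))\to0\qquad\text{in probability}.$$

*Proof.* Consider the trace of a word of positive degree in $M$, $\Gamma$ and the $\Pi_b$. By cyclicity, $\Gamma^2=1$ and $[\Gamma,\Pi_b]=0$, either all its factors $\Gamma$ cancel or it takes the form
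$$O=\tau(\Gamma W_1\Gamma W_2\cdots\Gamma W_m),\qquad m\ge1,$$
where each $W_i$ is a word of positive degree in $M$ and the $\Pi_b$. We show by induction on the degree that $E|O|^2\to0$ when the degree is odd and at most $q$.

Let $H$ be an independent block diagonal Gaussian hermitian matrix, with entries of variance $1/N_b$ in block $b$. Then
$$E_H\,HZH=\sum_b\Pi_b\,\mathrm{Tr}(\Pi_bZ)/N_b .$$
Let $\partial$ be the derivative along $\Gamma\mapsto e^{isH}\Gamma e^{-isH}$. We have $E_H\partial^2\Gamma=-2\Gamma$. Hence $E_H\partial^2O$ equals $-2mO$ plus the terms in which two different factors $\Gamma$ are differentiated.

The latter form a finite signed sum of products
$$\frac N{N_b}\,\tau(\Pi_bW')\,\tau(\Pi_bW''),$$
where $W',W''$ have positive degrees adding up to the degree of $O$. One of the two has a smaller odd degree. Its trace tends to zero in $L^2$, by the hypothesis or by induction, and the other trace is bounded. Also $E_H|\partial O|^2=O(N^{-2})$. Invariance of the law of $\Gamma$ gives
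$$0=E\,\partial^2|O|^2=-4m\,E|O|^2+o(1),$$
which completes the induction.

Now expand the $q$ factors $\bar M$ in $w(\bar M,X)$. The two terms in which every factor is $M$, or every factor is $\Gamma M\Gamma$, each give $2^{-q}\tau(w(M,X))$. All other terms are linear combinations of traces of the form $O$. ∎

### 3.4 Proof of Theorem 1

By Lemma 2 it suffices to treat diagonal models.

We may also take $N$ even. Indeed, let $M^-$ be $M$ without its last row and column, which consist of a vector $v$ and a number $a$. On $\|M\|\le R+2$, the actions of sizes $N$ and $N-1$ differ by $O(N)$, and normalized traces of words differ by $O(1/N)$. The condition $\|M\|\le R$ implies $\|M^-\|,|v|,|a|\le R$. Conversely, $\|M^-\|\le R$ and $|v|,|a|\le1$ imply $\|M\|\le R+2$. Comparing the volumes of these two sets of $(v,a)$ gives, for every event $E$,
$$\mathbb P^{(N)}_R(M^-\in E)\le e^{CN}\,\mathbb P_R^{(N-1)}(E).$$

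Suppose that the theorem fails, and let $w$ be a counterexample of smallest odd degree $q$. For some $R$ and $\epsilon$, along a subsequence,
$$\mathbb P_R(|\tau (w)|>\epsilon)\ge e^{-o(N^2)}.\tag{3.8}$$
We may assume that the empirical measure of the $x_i$ converges to a measure $\mu$. Let $c$ be the constant of Lemma 4 for $w$, $R$ and the threshold $2^{-q-1}\epsilon$.

Divide $S^{d-1}$ into finitely many small cells with $\mu$-null boundaries, and move each $x_i$ to a fixed point of its cell. Then reassign $o(N)$ points so that cells of measure zero are empty and every other cell contains an even number. After relabeling, this gives a paired model with coordinates $X''$, measure $\mathbb P''$ and cell projections $\Pi_b$. By Lemma 2 we can take the cells so small that
$$\mathbb P_R\le e^{cN^2/2}\,\mathbb P''_R,$$
and that $\tau (w)$ changes by less than $\epsilon/2$ on $\|M\|\le R$.

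As $N\to\infty$, each $\Pi_b$ is approximated arbitrarily well in $\|\cdot\|_2$ by uniformly bounded polynomials in $X$. By minimality of $q$, the traces of the finitely many distinct words in $M$ and the $\Pi_b$ of odd degree less than $q$ are negligible under $\mathbb P$.

Let $E_N$ be the set of $M$ with $\|M\|\le R$ for which all these traces are at most $\epsilon_N$ in modulus and $|\tau (w(M,X''))|>\epsilon/2$. If $\epsilon_N\to0$ slowly enough, (3.8) gives $\mathbb P_R(E_N)\ge e^{-o(N^2)}$. Therefore
$$\mathbb P''_R(E_N)\ge e^{-cN^2/2-o(N^2)}.$$

The measure $\mathbb P''_R$ is invariant under conjugation by unitaries commuting with the $\Pi_b$. The law of $\tau (w(\bar M,X''))$ is thus unchanged if $\Gamma$ is randomized as in Lemma 5. That lemma applies to every sequence $M\in E_N$, and hence uniformly on $E_N$. For large $N$ we obtain
$$\mathbb P''_R\big(|\tau (w(\bar M,X''))|>2^{-q-1}\epsilon\big)\ge\tfrac12\,\mathbb P''_R(E_N).$$
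Lemma 4 bounds the left side by $e^{-cN^2}$, a contradiction. ∎

### 3.5 Absence of a condensate

Theorem 1 excludes condensation in any mode of fixed spin. In two dimensions we can also exclude it in modes whose spin grows with $N$.

**Theorem 2.** *Let $K=\Delta$ on the fuzzy sphere, and fix $r\in\mathbb R$, $g>0$. For every $\epsilon>0$ there is $\delta>0$ such that, for any nonrandom orthonormal basis $(\Theta_\nu)$ of the hermitian matrices,*
$$\max_{|I|\le\delta N^2}\ \sum_{\nu\in I}\langle\Theta_\nu,M\rangle^2\le\epsilon$$
*with probability tending to one as $N\to\infty$.*

*Proof.* Take $R=R_0$. We show in the diagonal model that $O=\tau(M\Theta)$ is negligible, uniformly over hermitian $\Theta$ with $\|\Theta\|_2\le1$. The theorem then follows from Lemmas 1 and 2 and a union bound. Indeed, the unit spheres of all the subspaces in question have $\frac12$-nets with at most $\binom{N^2}{\lfloor\delta N^2\rfloor}5^{\delta N^2}$ points in total.

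Here $k(u)=(1-u)/2$. For $z>0$ put
$$f(z)=\log(1+1/z),\qquad \sigma(x,y)=\frac1{f(z)\,[k(x\cdot y)+z]}.$$
The function $f$ is the free-field second moment of [5]. Since $k(x\cdot y)$ is uniformly distributed on $[0,1]$,
$$\int\sigma\,dy=1,\qquad\int\sigma^2\,(k+z)\,dy=\frac1{f(z)}.\tag{3.9}$$
At fixed $z$, the Riemann sums below converge uniformly as $N\to\infty$.

Let $H$ be Gaussian hermitian with entries of variance $1/N$, and put $H'_{ij}=\sigma(x_i,x_j)H_{ij}$. Let $\partial,\partial'$ be the derivatives along conjugation of $M$ by $e^{isH}$ and $e^{isH'}$. For $0<h\le z$, let $E_h$ denote the average over $H$ and over the measure on $\|M\|\le R$ with action $\tilde S=S-hN^2O$.

Conjugation preserves $dM$ and the norm. Integration by parts therefore gives $E_h\partial'\partial O=E_h[\partial O\,\partial'\tilde S]$ and $E_h(\partial'\tilde S)^2=E_h\partial'^2\tilde S$. Hence
$$|E_h\,\partial'\partial O|^2\le E_h(\partial O)^2\;E_h\,\partial'^2\tilde S .\tag{3.10}$$

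Gaussian contraction gives
$$E_H(\partial O)^2=N^{-2}\|[M,\Theta]\|_2^2\le4R^2N^{-2},\qquad E_H\,\partial'\partial O=-2O+2\tau(M\vartheta(X))+o(1),$$
where $\vartheta(x)=N^{-1}\sum_j\sigma(x,x_j)\Theta_{jj}$.

In $S$, only the kinetic term $\frac18N^2\sum_a\|[X_a,M]\|_2^2$ varies under conjugation. Transferring the conjugation to $X_a$ gives
$$E_H\,\partial'^2S\le N^2R^2\sum_a\Big(E_H\|[H',X_a]\|_2^2+\|E_H[H',[H',X_a]]\|_2\Big).$$
The first terms add up to $N^{-2}\sum_{i,j}\sigma(x_i,x_j)^2|x_i-x_j|^2$, which tends to $4\int\sigma^2k\,dy$. The averaged double commutators are diagonal. By rotational symmetry their entries form the vectors
$$\frac2N\sum_j\sigma(x_i,x_j)^2(x_i-x_j)=4x_i\int\sigma^2k\,dy+o(1).$$
Also $|E_H\partial'^2O|\le4R\int\sigma^2dy+o(1)$. By (3.9) and $h\le z$, we find $E_h\partial'^2\tilde S\le CN^2/f(z)$ for large $N$, with $C$ independent of $z$. So (3.10) becomes
$$|E_hO-E_h\tau(M\vartheta(X))|\le C f(z)^{-1/2}+o(1).$$

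Given $\eta>0$, choose $z$ so small that the right side is below $\eta/4$. The functions $\vartheta$ then range over a fixed precompact subset of $C(S^2)$. By Theorem 1, $\sup_\Theta|\tau(M\vartheta(X))|$ is negligible. The tilted measure has density at most $e^{2hRN^2}$ relative to $\mathbb P_R$. For a sufficiently small fixed $h$, it follows that $E_hO\le\eta/2$ for all large $N$, uniformly in $\Theta$.

Convexity in $h$ gives $\log\mathbb E_Re^{hN^2O}\le hN^2E_hO$. Hence $\mathbb P_R(O>\eta)\le e^{-h\eta N^2/2}$, and the same bound applies to $-\Theta$. ∎

## 4 Other kinetic terms and partial order

### 4.1 The free energy at weak coupling

We now drop (3.1) and work on the sphere with a kinetic term (2.2) such that
$$k(1)=0,\qquad k(u)\ge c\,(1-u)\quad\text{on }[-1,1].\tag{4.1}$$
Fix $r<0$ and put $t=|r|/g$, so that the wells of the potential are at $\pm\sqrt t$. For a measurable profile $s:S^2\to[-1,1]$ define
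$$I(s)=\iint J(x\cdot y)\,s(x)s(y)\,dx\,dy,\qquad J(u)=\log\Big(1+\frac{2|r|}{k(u)}\Big).\tag{4.2}$$
The set of profiles is weakly compact in $L^2$. Since $J$ is square integrable, $I$ is weakly continuous on this set and has minimizers.

**Theorem 3.** *Assume (2.2) and (4.1) on the fuzzy sphere, and fix $r<0$. Let $\epsilon>0$ and let $b_1,\dots,b_l$ be polynomials in the coordinates, with any fixed ordering. For every sufficiently small $g>0$, the following hold with probability tending to one as $N\to\infty$:*

1. $\|M/\sqrt t-\mathrm{sgn}\,M\|_2\le\epsilon$.
2. *Some minimizer $s$ of $I$ satisfies $\big|\tau(b_\nu(X)M)/\sqrt t-\int b_\nu s\big|\le\epsilon$ for all $\nu$.*

The functional $I$ is a one-loop determinant. A mode joining two points in the same well acquires the squared mass $2|r|$, while a mode joining opposite wells stays massless. The proof shows that this calculation becomes exact as $g\to0$.

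*Proof.* By Lemmas 1 and 2 it suffices to obtain a failure probability $e^{-cN^2}$ in the diagonal model. Below, $o(1)$ refers to $N\to\infty$ followed by $g\to0$.

Up to a constant, $S=N^2\mathcal E$ with
$$\mathcal E(M)=\tfrac12\langle M,KM\rangle+\tfrac g4\|M^2-t\|_2^2 .$$
Let $\mathrm{tr}$ be the normalized trace of operators acting on matrices. Normalize $dM$ so that
$$\int e^{-N^2\langle M,\mathcal KM\rangle/2}dM=e^{-N^2\mathrm{tr}\log\mathcal K/2}$$
for positive $\mathcal K$, and let $Z=\int e^{-N^2\mathcal E}dM$. For $z\ge0$ set
$$\mathcal F_z(s)=\frac12\iint\Big[\frac{1+s(x)s(y)}2\log(k+z+2|r|)+\frac{1-s(x)s(y)}2\log(k+z)\Big]dx\,dy .$$
Then $\mathcal F_0=\frac14I+\text{const}$. Moreover
$$0\le\mathcal F_z-\mathcal F_0\le\eta(z):=\tfrac12\iint\log(1+z/k),$$
and $\eta(z)\to0$ as $z\to0$.

**Lower bound.** Given $s$, choose signs $q_i$ such that $N^{-1}\sum q_i\delta_{x_i}$ converges weakly to $s\,dx$. Write $M=\sqrt t\,\mathrm{diag}(q_i)+W$. Since $k(1)=0$,
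$$\mathcal E\le\tfrac12\langle W,\mathcal KW\rangle+(\text{a term cubic in }W)+\tfrac g4\tau(W^4),$$
where $\mathcal K$ multiplies $W_{ij}$ by $k(x_i\cdot x_j)+|r|(1+q_iq_j)+z$, with $z>0$. In the corresponding Gaussian measure the cubic term has mean zero, and $\tau(W^4)$ has mean at most $3/z^2$. Jensen's inequality, followed by $z\to0$, gives
$$N^{-2}\log Z\ge-\min\mathcal F_0-o(1).\tag{4.3}$$

**Localization.** Put $\Lambda=\log t$ and $\Omega=\{\mathcal E\le2\Lambda\}$. For $|r|t\ge1$ we have $\mathcal E\ge\|M\|_2^2/t-2$. The complement of $\Omega$ therefore contributes at most
$$e^{-N^2\Lambda}\int e^{-N^2\mathcal E/2}dM\le(e^2/t)^{N^2/2}$$
to $Z$, and can be discarded by (4.3). On $\Omega$, with $Q=\mathrm{sgn}\,M$, we have $\|M\|_4\le2\sqrt t$ and
$$\|M^2/t-1\|_2=o(1),\qquad\|M/\sqrt t-Q\|_2=o(1),\qquad\langle Q,KQ\rangle=o(1).\tag{4.4}$$
This proves the first assertion.

**Covering.** We claim that $\Omega$ can be divided into $e^{O(N^2/\Lambda)}$ pieces of $\|\cdot\|_4$-diameter at most $\Lambda^3$. We use the fact that a unit ball in any normed space of real dimension $p$ has a $\delta$-net of at most $(3/\delta)^p$ points.

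By (4.1), the entries with $k(x_i\cdot x_j)<\Lambda^{-2}$ span a space of dimension at most $CN^2/\Lambda^2$. For $M\in\Omega$, the remaining entries have squared $\|\cdot\|_2$-norm at most $4\Lambda^3$. A net of mesh one in the first space therefore divides $\Omega$ into $e^{O(N^2/\Lambda)}$ sets of $\|\cdot\|_2$-diameter at most $5\Lambda^{3/2}$.

Fix $M_1$ in one of these sets. For $M$ in the same set, $M-M_1$ has at most $m=\lfloor25N/\Lambda^2\rfloor$ eigenvalues of modulus above $\Lambda^{5/2}$. Their contribution to $M-M_1$ has the form $V\Xi V^*$, where $V$ is an $N\times m$ contraction and $\Xi$ is real diagonal with $N^{-1}\mathrm{Tr}\,\Xi^4\le(4\sqrt t)^4$. Nets of relative mesh $c/\sqrt t$ for $V$ and $\Xi$ determine this contribution to within one in $\|\cdot\|_4$. They have $(C\sqrt t)^{2Nm+m}=e^{O(N^2/\Lambda)}$ points in all, which proves the claim.

**Gaussian bound on a piece.** Take any $M_0$ in a piece and write $M=M_0+W$. On that piece, $\|W^2\|_2\le\Lambda^6$ and $g\|M^2-t\|_2^2\le8\Lambda$. Since $g=|r|/t$,
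$$\mathcal E(M)\ge\tfrac12\langle M,KM\rangle+\tfrac g4\|M_0^2-t+\{M_0,W\}\|_2^2+\tfrac1{2t}\|W\|_2^2-o(1).$$
Apart from the error, the right side is a nonnegative quadratic polynomial in $W$. Its Hessian is $K+\mathcal V+1/t$, where $\mathcal V=\frac g2\{M_0,\{M_0,\cdot\,\}\}\ge0$. The piece thus contributes at most
$$\exp\Big[-\tfrac12N^2\,\mathrm{tr}\log(K+\mathcal V+1/t)+o(1)N^2\Big].\tag{4.5}$$

**The determinant.** Fix $z>0$. Integrating $\mathrm{tr}(K+\mathcal V+u)^{-1}\le\mathrm{tr}(K+u)^{-1}$ over $1/t\le u\le z$ gives
$$\mathrm{tr}\log(K+\mathcal V+1/t)\ge\mathrm{tr}\log(K+\mathcal V+z)-2\eta(z)-o(1).$$
On nonnegative operators, $\mathcal K\mapsto\mathrm{tr}\log(\mathcal K+z)$ is $z^{-1}$-Lipschitz for the norm $(\mathrm{tr}\,\mathcal K^*\mathcal K)^{1/2}$. We may therefore approximate $K$ and $\mathcal V$ in that norm.

Divide the sphere into finitely many small cells with null boundaries, and replace $k(x\cdot y)$ by a constant on each pair of cells. This changes $K$ by an arbitrarily small amount.

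The part of $Q=\mathrm{sgn}\,M_0$ connecting different cells is $o(1)$ in $\|\cdot\|_2$. To see this, fix a small $\delta$. Entries joining points at distance at least $\delta$ have squared norm at most $C\langle Q,KQ\rangle/\delta^2$. The other connecting entries lie in rows whose points are within $\delta$ of a cell boundary. These rows are a small fraction of the total, and each is a unit vector.

Let $Q'$ be the sign of the block diagonal part of $Q$, with $\mathrm{sgn}\,0=1$. It is a nearest hermitian involution to that part, so $\|Q-Q'\|_2=o(1)$. The operator $W\mapsto AWB$ has norm $\|A\|_2\|B\|_2$ in the above sense. By (4.4), $\mathcal V$ is therefore within $o(1)$ of $W\mapsto|r|(W+Q'WQ')$.

Diagonalizing $Q'$ inside each cell diagonalizes both approximating operators. Let $s$ equal the mean eigenvalue of $Q'$ on each cell. Given $\eta'>0$, choose $z$, then the cells, then $g$ small, and finally $N$ large. Uniformly in $M_0\in\Omega$ we obtain
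$$\tfrac12\mathrm{tr}\log(K+\mathcal V+1/t)\ge\mathcal F_0(s)-\eta',\qquad\Big|\tau(b_\nu(X)M_0)/\sqrt t-\int b_\nu s\Big|\le\eta' .\tag{4.6}$$

**Conclusion.** In each piece where the second assertion fails somewhere, choose $M_0$ at which it fails. Take $\eta'<\epsilon/2$. By (4.6) and compactness, $\mathcal F_0(s)\ge\min\mathcal F_0+\gamma$, with $\gamma>0$ independent of $\eta'$ and $g$. Now take also $\eta'<\gamma/4$, sum (4.5) over these pieces and divide by $Z$ using (4.3). The resulting probability is at most $e^{-\gamma N^2/2}$. ∎

### 4.2 A partially ordered phase

**Theorem 4.** *On the fuzzy sphere there are a kinetic term $K$ and a number $\beta>0$ with the following properties. The operator $K$ is a polynomial in $\Delta$ that vanishes at $0$ and has positive derivative on $[0,1]$. For every $r$ sufficiently close to $-\frac12$ and all sufficiently small $g>0$,*
$$\beta\le|\tau(\mathrm{sgn}\,M)|\le\tfrac15$$
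*with probability tending to one as $N\to\infty$.*

By Theorem 3, all but a small fraction of the eigenvalues of $M/\sqrt t$ lie near $\pm1$. Both wells are therefore macroscopically occupied, and their occupations differ.

*Proof.* We first study (4.2) for the kernel
$$J_0(u)=6+4u-\tfrac12(3u^2-1).$$
The addition theorem for spherical harmonics gives
$$I_0(s)=6\Big(\int s\Big)^2+4\Big|\int s\,x\Big|^2-\max_h\Big(\int s\,h\Big)^2,\tag{4.7}$$
where $h$ ranges over harmonic quadratic forms with $\int h^2=\frac15$.

The profile $\mathrm{sgn}(x_3^2-\frac14)$ has zero mean and zero dipole moment. Its overlap with $\frac12(3x_3^2-1)$ is $\frac38$. Thus $\min I_0\le-\frac9{64}$. The last term of (4.7) is at least $-\frac15$, so every minimizer has $|\int s|<\frac1{10}$.

Suppose that a minimizer has mean zero. Its dipole moment vanishes, since otherwise its even part would have lower energy. Let $h$ attain the maximum in (4.7), with $\int sh>0$. Moving $s$ slightly towards $\mathrm{sgn}\,h$ changes the first two terms only at second order. Minimality therefore forces $s=\mathrm{sgn}\,h$, so $h$ is positive on exactly half of the sphere.

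After a rotation, $h$ is a nonzero multiple of $x_3^2-ax_1^2-(1-a)x_2^2$ with $0\le a\le1$. Let $G_1,G_2,G_3$ be independent standard Gaussians. The fraction of the sphere where this form is positive is
$$E\,\psi\big(aG_1^2+(1-a)G_2^2\big),\qquad\psi(v)=\mathrm{Prob}(G_3^2>v).$$
The function $\psi$ is strictly convex, so the fraction is less than $\frac12$ unless $a$ is $0$ or $1$. Hence $h$ is a rotation of $\sqrt3\,x_1x_2$. Since $\int|x_1x_2|=2/(3\pi)$,
$$I_0(s)=-\frac4{3\pi^2}=-0.135\ldots>-\frac9{64}=-0.140\ldots,$$
a contradiction.

Every minimizer of $I_0$ thus has $0<|\int s|<\frac1{10}$. For any other kernel $J$, we have $|I-I_0|\le\|J-J_0\|_{L^1[-1,1]}$ on all profiles. By compactness there is $\beta>0$ such that all minimizers of $I$ satisfy
$$2\beta\le\Big|\int s\Big|\le\tfrac3{20}\tag{4.8}$$
whenever $J$ is close enough to $J_0$ in $L^1$.

It remains to produce such a $J$ from a kinetic term. On $[-1,1]$ both $J_0$ and $J_0'$ are positive. So $k_0=1/(e^{J_0}-1)$ is positive and has negative derivative. Let $k_1$ be a polynomial close to $k_0$ in $C^1$, and set
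$$k(u)=\Big[1-\Big(\frac{1+u}2\Big)^m\Big]k_1(u).$$
Then $k(1)=0$, $k'<0$ on $[-1,1]$, and (4.1) holds uniformly in $m\ge1$. By dominated convergence, $J\to J_0$ in $L^1$ as $m\to\infty$, $k_1\to k_0$ and $r\to-\frac12$. Fix $m$ and $k_1$ so that (4.8) holds for $r$ near $-\frac12$, and take $K=k(1-2\Delta)$. Theorem 3, with $b_1=1$ and $\epsilon$ small, completes the proof. ∎

### 4.3 Comparison with multitrace and numerical results

Theorems 1 and 3 have independent proofs and can be checked against each other. For $K=\Delta$,
$$J(u)=\log(1+4|r|)+\sum_{j\ge1}\frac{1-(1+4|r|)^{-j}}j\,u^j .$$
All the coefficients are positive, so $s=0$ is the only minimizer of $I$, as Theorem 1 requires.

The proof of Theorem 3 also shows where the second-moment approximation fails. For the uniform profile and large $|r|$,
$$\mathcal F_0(1)=\tfrac12\int_0^1\log(v+2|r|)\,dv=\tfrac12\log(2|r|)+\frac1{8|r|}-\frac1{48r^2}+\cdots .$$
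This agrees with the $g\to0$ limit of the asymmetric free energy in equation (3.4) of [7], once the classical energy and a normalization constant are removed. The symmetric two-cut free energy in equation (3.7) of [7], however, contains a divergent term $-\frac14\log g$. The exact value $\mathcal F_0(0)$ is finite and smaller than $\mathcal F_0(1)$. The approximation overestimates the cost of occupying both wells, and this produces its asymmetric phase.

Finally, the Monte Carlo triple point of [3] is located in a different scaling. In the normalization (2.3) it has $r$ of order $N^{-1/2}$ and $g$ of order $N^{-1}$. That region shrinks to the origin of the $(r,g)$ plane considered here, so the simulations do not conflict with Theorem 1. The theorem does show that their triple point cannot be identified with one at fixed $g>0$.
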